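# Blind Calibration of Nonlinear Cameras under a Linear Reflectance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perceptual differences between scene colors are usually considered out of reach when the camera and the illuminant are unknown. We determine when they can be recovered from several photographs of the same surfaces. We assume that corresponding patches are known and that the reflectances fill a connected open set of an unknown $N$-dimensional linear model. Each photograph has $k<N$ channels and its own unknown illuminant, sensors and rendering pipeline. A pipeline may be any continuous injective map. We give a linear-algebraic condition that is necessary and sufficient for all pipelines and reflectances to be determined up to affine maps. It holds for generic acquisition conditions with
$$\lceil N/k\rceil+\lceil N/(N-k)\rceil-1$$
photographs, and never with fewer. For RGB images with unknown shading on each patch and $N\ge5$, exactly $\lceil N/2\rceil$ generic photographs are needed to calibrate chromaticity, away from an algebraic set of reflectances. Finally, for smooth pipelines, generic conditions, $N\ge 2k$ and no shading, one eigenvalue problem learns the calibration from unlabeled patches. Inside the gamut, its error matches that of supervised calibration up to a logarithmic factor.

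**Keywords:** Color difference, Radiometric calibration, Identifiability, Multi-view learning

## 1 Introduction

Segmentation, saliency detection and color inspection all compare colors, and the comparison that matters is between surfaces in the scene. A photograph records something else. Reflected light is reduced to three sensor responses, which then pass through a nonlinear pipeline that mixes the channels. Perrot, Habrard, Muselet and Sebban [17] drew attention to this gap between *scene-wise* and *image-wise* color distances. Since the known ways of inverting a camera require calibrated conditions, they photographed color patches under many conditions and learned local metrics that approximate the scene-wise distance. Their bound relates training error to test error. It does not say whether uncalibrated images determine that distance.

A single image generally does not, because different surfaces can produce the same pixel values. This is called metamerism. However, the dataset of [17] has a feature that their algorithm does not exploit: each patch is seen under several conditions. We show that these correspondences suffice to undo every pipeline, without RAW data, exposure settings or a parametric camera model. The reason is metamerism itself. Without it, photographs with unrelated pipelines cannot be calibrated, however many there are. With it, each photograph divides the reflectances into parallel families of metamers, and a few such families force the linear structure.

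We work with an unknown $N$-dimensional linear model of reflectances and known correspondences. There are three contributions.

- First, we characterize the acquisition conditions under which arbitrary continuous injective pipelines are identifiable, and find the exact number of generic photographs required (Theorem 1). For RGB images it is five when $N=4$, four when $N=5$, and $\lceil N/3\rceil+1$ when $N\ge6$.

- Second, we let the shading of each patch vary freely between RGB photographs, a form of the photometric invariance that [17] leaves for future work. For $N\ge5$ and in general position, chromaticity is calibrated as soon as the data satisfy any constraint at all (Theorem 2).

- Third, for smooth pipelines, generic conditions and $N\ge2k$, we give a spectral algorithm that tolerates bounded errors in the model. Its rate is optimal up to a logarithm, and its exponent does not depend on $N$ (Theorem 3).

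Section 2 reviews earlier work. Section 3 gives the model, the algorithm and the theorems, and Section 4 applies them to color differences. All proofs are in the supplementary material.

## 2 Related Work

### 2.1 From rendered colors to scene colors

*Calibration with references.* Pipelines that mix the channels are usually fitted to pairs of RAW and rendered images [11, 22]. When the responses are already linear, several views of the same surfaces can determine reflectances and illuminants within known linear models [5]. Reflectance models with a small number of parameters go back at least to [15].

*Self-calibration.* Methods that use only rendered images typically assume one response curve per channel. Grossberg and Nayar [8] describe the ambiguities left by a series of exposures. Manders et al. [16] recover a response curve from the additivity of light, and Lee et al. [13] look for the curve that gives the corrected observations low rank. We adopt this low-rank principle. Our question is when it determines an arbitrary map of the whole color space, different in each photograph.

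### 2.2 Identifiability and rigidity

Nonlinear multi-view learning recovers latent variables using independence assumptions [7], or recovers shared content up to an arbitrary invertible map [21]. The closest result to ours is that of Lyu and Fu [14]. They remove smooth *scalar* nonlinearities from a linear mixture by using the null space of the mixing matrix, without independence. This corresponds to $k=1$. We treat nonlinearities in any number of variables, assume only continuity, and obtain an exact criterion.

Geometrically, the problem concerns maps that respect several families of parallel subspaces. Families of hyperplanes belong to classical web geometry [2]. Artstein-Avidan and Slomka [1] study finitely many families of lines, which corresponds to $k=N-1$. The space in our criterion is a first prolongation, a classical tool for smooth automorphisms of geometric structures [12]. Additive equations in vector variables appear in [6]. Our result on shading uses Shiffman's local characterization of projective maps [18], and reduces the problem to the linear one studied in [9].

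The algorithm is built on smallest additive principal components [4] in their kernel form [19]. Its analysis uses the compactness argument of [3]. To our knowledge, the two thresholds and the rate for blind calibration are new.

## 3 Learning a calibration

### 3.1 Acquisition model

A reflectance is a combination $\sum_i s_ib_i$ of $N$ unknown basis functions. The coefficient vectors $s$ fill a nonempty, bounded, connected open set $U\subset\mathbb R^N$. Photograph $j\in\{1,\dots,m\}$ has an illuminant $e_j$ and $k$ sensors $q_{ja}$. It shows the patch $s$ with the color
$$x_j=f_j(A_js),\qquad (A_j)_{ai}=\int q_{ja}\,e_j\,b_i . \tag{1}$$
Each $A_j$ has rank $k$. Its kernel $K_j$ is the space of metameric differences. The pipeline $f_j:A_jU\to\mathbb R^k$ is continuous and injective. We observe the tuples $(x_1,\dots,x_m)$ for $s\in U$, and we know $N$.

We write $A$ for the $mk\times N$ matrix that stacks the $A_j$. A property is *generic* if it holds outside a proper algebraic set of such matrices.

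**Definition 1.** A *calibration* is a family of continuous injective maps $g_j:f_j(A_jU)\to\mathbb R^k$ such that all the tuples $(g_1(x_1),\dots,g_m(x_m))$ lie in one affine subspace of dimension $N$. The system is *identifiable* if $A$ is injective and, for every calibration, all the maps $g_j\circ f_j$ are affine.

The inverses $f_j^{-1}$ form a calibration. In an identifiable system, any calibration returns the linear responses $A_js$ and the reflectance $s$, each up to a fixed affine change of coordinates.

### 3.2 Calibration algorithm

In practice there are finitely many patches and the model is inexact. We then observe
$$x_{ij}=f_j(A_js_i+\xi_{ij}),\qquad \|\xi_{ij}\|\le\varepsilon,\qquad i=1,\dots,n. \tag{2}$$
The errors $\xi_{ij}$ are arbitrary. They cover bounded noise, quantization and the part of a reflectance outside the linear model.

The linear responses satisfy $mk-N$ independent linear relations. We look for these relations directly. For a tuple $h=(h_1,\dots,h_m)$ of real functions in the Sobolev space $H^\beta(\mathbb R^k)$, put
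$$Q_n(h)=\frac1n\sum_i\Big(\sum_jh_j(x_{ij})\Big)^2,\qquad D_n(h)=\frac1n\sum_{i,j}h_j(x_{ij})^2,\qquad \|h\|_\beta^2=\sum_j\|h_j\|_{H^\beta}^2 .$$
We call $h$ *centered* if $\sum_ih_j(x_{ij})=0$ for each $j$.

---

**Algorithm 1:** Blind calibration

**input:** the colors $x_{ij}$; the dimension $N$; parameters $\beta$ and $\lambda>0$

1. On centered tuples, compute the $mk-N$ leading eigenvectors $h^1,\dots,h^{mk-N}$ of $D_n$ relative to $Q_n+\lambda\|\cdot\|_\beta^2$. Make them orthonormal for $D_n$.
2. For each $j$, let $\hat g_j$ be the first $k$ empirical principal components of $(h_j^1,\dots,h_j^{mk-N})$.
3. Let $\hat s$ be the first $N$ empirical principal components of $(\hat g_1(x_1),\dots,\hat g_m(x_m))$.

**output:** the inverse pipelines $\hat g_j$ and the reflectance map $\hat s$

---

For $\beta>k/2$, the eigenvectors lie in the span of the reproducing kernels at the data. Step 1 is therefore a symmetric generalized eigenvalue problem of size at most $mn$.

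### 3.3 Theoretical study

**Exact identifiability.** Let $\mathcal B(A)$ be the space of symmetric bilinear maps $B:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ such that
$$B(\mathbb R^N,K_j)\subset K_j\qquad\text{for all } j .$$
Computing $\mathcal B(A)$ means solving a finite linear system. For $N>k$, define
$$m^*(N,k)=\Big\lceil\frac Nk\Big\rceil+\Big\lceil\frac N{N-k}\Big\rceil-1 .$$

**Theorem 1.** *In model (1):*

1. *The system is identifiable if and only if $\mathcal B(A)=\{0\}$. In particular, it is never identifiable when $N=k$.*
2. *If $N>k$ and $m\ge m^*(N,k)$, a generic system is identifiable.*
3. *If $N>k$ and $m<m^*(N,k)$, no system is identifiable. The reflectances remain ambiguous even when those of finitely many patches are given.*

Thus, whenever some continuous distortion escapes detection, a quadratic one does too. For RGB images the threshold is not monotone in $N$:

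| $N$ | 3 | 4 | 5 | 6 | 7–9 | 10–12 |
|---|---|---|---|---|---|---|
| photographs needed | none suffice | 5 | 4 | 3 | 4 | 5 |

**Unknown shading.** Let $k=3$. Suppose that we observe all tuples $x_j=f_j(t_jA_js)$, where $s\in U$ and the hidden factors $t_j$ range independently over $(1/2,2)$. The pipelines are continuous and injective on these larger domains.

A *shaded calibration* is a family of continuous injective maps $g_j$ into $\mathbb R^3$ for which there are $3\times N$ matrices $A_j'$ with the following property. For each observed tuple, some $s'$ and $t_j'$ satisfy
$$g_j(x_j)=t_j'A_j's'\neq0\qquad\text{for all }j. \tag{3}$$
It is *correct* if there are invertible matrices $T_j$ such that $g_j(f_j(y))$ is always parallel to $T_jy$. Nothing more can be asked, since (3) does not constrain brightness.

**Theorem 2.** *Let $k=3$ and $N\ge5$, and let $A$ be generic. There is a proper algebraic set $Z\subset\mathbb R^N$ with the following property. If $\overline U\cap Z=\emptyset$, then every shaded calibration is correct if and only if $m\ge\lceil N/2\rceil$.*

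**Learning rate of Algorithm 1.** We return to model (2) and use two conditions on $A$.

- **(R1)** Any $m-1$ of the matrices $A_j$ have no common nonzero kernel vector.
- **(R2)** If quadratic forms $q_j$ on $\mathbb R^k$ satisfy $\sum_jq_j(A_js)=0$ for all $s$, then every $q_j$ is zero.

Both are generic when $N\ge2k$ and $m=m^*(N,k)$ (Lemma B).

Let $U$ be convex, and let the $s_i$ be i.i.d. on $U$ with a density between $1/\Lambda$ and $\Lambda$. Fix an integer $\beta>k/2+1$. Assume that each $f_j$ is a $C^\beta$ diffeomorphism of $\mathbb R^k$, and that the derivatives of orders $1,\dots,\beta$ of $f_j$ and $f_j^{-1}$ are bounded by $\Lambda$. Fix a nonempty convex open set $U_0$ with $\overline{U_0}\subset U$. With $x(s)=(f_j(A_js))_j$, and with $L$ ranging over affine maps, define
$$\mathrm{err}(\hat g_j)=\inf_L\|L\circ\hat g_j\circ f_j-\mathrm{id}\|_{L^2(A_jU_0)},\qquad \mathrm{err}(\hat s)=\inf_L\|L\circ\hat s\circ x-\mathrm{id}\|_{L^2(U_0)} .$$

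**Theorem 3.** *Under these assumptions, let $N\ge2k$ and $m=m^*(N,k)$, and let $A$ satisfy (R1) and (R2). For $n\ge2$ put $\delta=\varepsilon+(\log n/n)^{\beta/k}$. There are constants $c,C>0$, depending only on $A,U,U_0,\beta,\Lambda$, such that the following hold when $\delta\le c$.*

1. *With probability at least $1-1/n$, Algorithm 1 with $\lambda=\delta^2$ satisfies*
$$\mathrm{err}(\hat s)+\max_j\mathrm{err}(\hat g_j)\le C\Big(\varepsilon+\Big(\frac{\log n}n\Big)^{\beta/k}\Big).$$
2. *Let $\Lambda\ge2$. For every estimator, even one that is given $A$ and all the $s_i$, some admissible pipelines and errors yield*
$$\big(\mathbb E\,\mathrm{err}(\hat g_1)^2\big)^{1/2}\ge c\,(\varepsilon+n^{-\beta/k}).$$

The observations lie near a manifold of dimension $N$, yet the exponent involves only the number of channels. When more than $m^*$ generic photographs are available, the theorem applies to each group of $m^*$ of them.

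## 4 Application to scene-wise color differences

**Corollary 1.** *In model (1), let $k=3$, $N\ge4$ and $m\ge m^*(N,3)$, and let $A$ be generic. Suppose that the CIE XYZ coordinates of $N+1$ affinely independent patches are measured under the reference illuminant. Then the observations determine the scene-wise distance $\Delta E_{00}$ between any two photographed patches.*

*Proof.* XYZ is linear in $s$. By Theorem 1 it is an affine function on the $N$-dimensional subspace produced by any calibration. The measured patches determine this function, and $\Delta E_{00}$ is computed from XYZ. ∎

For example, with a six-dimensional model, three generic photographs and seven measured patches suffice. With one photograph, no function of two rendered colors is exact unless XYZ is constant along $K_j$. Otherwise two patches with the same rendered color can be at distance zero or at a positive distance.

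*Changing only the light.* Genericity does not require different cameras. If the $3N$ products of a sensor curve and a basis function are continuous and linearly independent, the linear map $e_j\mapsto A_j$ is onto. The corollary then holds for an open dense set of tuples of positive continuous illuminants.

*Mixtures of lights.* A linear model of illuminants can replace the model of reflectances. Suppose that the sensors are fixed, and that $L+1$ illuminants are combinations of $L\ge2$ basic lights, any $L$ of the coefficient vectors $a_j$ being independent. Let $s\in\mathbb R^{3L}$ list the responses of a patch to the basic lights, and assume that these vectors fill a bounded connected open set. Then $A_j=a_j^T\otimes I_3$ satisfies (R1). By Lemma B and Theorem 1, all pipelines are determined up to affine maps. For the three-component model of daylight [10], this takes four photographs.

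## 5 Conclusion

Under a linear reflectance model and generic conditions, correspondences between a few uncalibrated photographs determine their pipelines up to affine maps. We found the exact number of photographs required, and its analogue for chromaticity under unknown shading. For smooth pipelines and $N\ge2k$, blind calibration has nearly the same rate as supervised calibration.

The study is theoretical. The constant in Theorem 3 depends on the conditioning of the acquisition, and we have not measured it on real cameras. Choosing illuminants that make it small is a natural next step. Finite-sample guarantees under shading, or for $k<N<2k$, are not proved here.

# Supplementary Material

## 1 Overview

Sections 2.1, 2.2 and 2.3 prove Theorems 1, 2 and 3 respectively. Auxiliary results are labeled by letters. For a calibration we write $\varphi_j=g_j\circ f_j$. We often use invariance of domain: a continuous injection between manifolds of equal dimension is an open embedding.

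## 2 Theoretical analysis

### 2.1 Exact identifiability

The first lemma removes the need for smoothness. Its hypothesis is linear in the unknown map, so it survives mollification.

**Lemma A.** *Let $\psi:U\to\mathbb R^N$ be continuous and injective. Let $A_j'$ be $k\times N$ matrices of rank $k$ such that $A_j'\psi(s)$ depends only on $A_js$. If $\mathcal B(A)=\{0\}$, then $\psi$ is affine.*

*Proof.* Fix a ball whose closure lies in $U$. Let $\psi_\tau$ be the mollification of $\psi$ on this ball at a small scale $\tau$. The function $A_j'\psi_\tau$ is constant along $K_j$. With $K_j'=\ker A_j'$, this gives
$$D\psi_\tau(s)K_j\subset K_j' . \tag{4}$$

The injective map $\psi$ has degree $\pm1$ at the image of the center. Since $\psi_\tau\to\psi$ uniformly, the image of $\psi_\tau$ has interior for small $\tau$. By Sard's theorem, some derivative $T=D\psi_{\tau_0}(s_0)$ is invertible. As $K_j$ and $K_j'$ have equal dimensions, (4) gives $TK_j=K_j'$ for all $j$.

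Differentiating (4) now shows that $T^{-1}D^2\psi_\tau(s)\in\mathcal B(A)$ for all $s$ and all small $\tau$. So each $\psi_\tau$ is affine on the ball, and so is $\psi$. The lemma follows because $U$ is connected. ∎

**Lemma B.** *Let $N\ge2k$ and $m=m^*(N,k)=\lceil N/k\rceil+1$.*

1. *(R1) and (R2) are generic. If $k$ divides $N$, then (R1) implies (R2).*
2. *(R1) and (R2) imply $\mathcal B(A)=\{0\}$.*

*Proof.* (1) Condition (R1) is generic because $k(m-1)\ge N$. Let $R_j=K_j^\perp$ be the row space of $A_j$. Suppose that $\sum_jq_j(A_js)=0$ for all $s$, and let $\tilde q_j$ be the symmetric bilinear form of $q_j\circ A_j$. Thus $\sum_j\tilde q_j=0$.

Assume first that any $d$ of the $R_j$ are linearly independent, where $2(d-1)\ge m-1$. Fix $j$ and split the other indices into sets $I,J$ of size at most $d-1$. For $u\in\bigcap_{i\in I}K_i$ and $v\in\bigcap_{i\in J}K_i$, all terms but one vanish, so $\tilde q_j(u,v)=0$. By independence, $A_j$ maps each of these two intersections onto $\mathbb R^k$. Hence $q_j=0$.

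If $k$ divides $N$, this argument applies with $d=m-1$ by (R1). If $m\ge5$, it applies generically with $d=m-2$, because $k(m-2)<N$.

There remains the case $m=4$ and $2k<N<3k$. Generically $R_i\cap R_j=\{0\}$, that is, $K_i+K_j=\mathbb R^N$ for $i\ne j$. Let $W_j\supset K_j$ be the radical of $\tilde q_j$. If $v\in W_1\cap W_2$, the functional $\tilde q_3(v,\cdot)=-\tilde q_4(v,\cdot)$ vanishes on $K_3+K_4$. Hence $v\in W_3\cap W_4$. By symmetry, all pairwise intersections of the $W_j$ equal a single subspace $W$. Therefore
$$W_j^\perp\subset R_j,\qquad W_i^\perp\oplus W_j^\perp=W^\perp\quad(i\neq j).$$
So the $W_j^\perp$ have a common dimension $l$, and $W^\perp$ has dimension $2l$.

We count such configurations by choosing $W^\perp$, then the four $W_j^\perp$, then the four $R_j$. Their dimension is at most
$$2l(N-2l)+4l^2+4(k-l)(N-k)=4k(N-k)-2l(N-2k).$$
For $l\ge1$ this is less than the dimension $4k(N-k)$ of all quadruples $(R_j)$. Generically, then, $l=0$ and every $q_j$ is zero.

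(2) Let $B\in\mathcal B(A)$. The vector $A_jB(u,v)$ vanishes when $u$ or $v$ lies in $K_j$. Hence there are symmetric bilinear maps $B_j$ with
$$A_jB(u,v)=B_j(A_ju,A_jv). \tag{5}$$
Fix $i$ and $b_i\in\mathbb R^k$. By (R1) there are vectors $b_j$, $j\neq i$, such that $\sum_jb_j^TA_j=0$. Then $\sum_jb_j^TB_j(A_js,A_js)=0$, and (R2) gives $b_i^TB_i=0$. So every $B_i$ is zero. Since $A$ is injective, $B=0$. ∎

**Proof of Theorem 1.** (1) Suppose that $\mathcal B(A)=\{0\}$. Then $A$ is injective, since every symmetric bilinear map into $\bigcap_jK_j$ belongs to $\mathcal B(A)$. Given a calibration, choose coordinates on its affine subspace. We obtain
$$\varphi_j(A_js)=c_j+A_j'\psi(s),$$
where $\psi:U\to\mathbb R^N$ is continuous and injective. The image of $\varphi_j$ is open, so $A_j'$ has rank $k$. By Lemma A, $\psi$ is affine, and hence so is each $\varphi_j$.

Conversely, let $A$ be injective and let $B\in\mathcal B(A)$ be nonzero. Some $B_j$ in (5) is nonzero. For small $t>0$, the maps $\varphi_j(z)=z+tB_j(z,z)$ are injective on the bounded sets $A_jU$. They send $As$ to $A(s+tB(s,s))$. They therefore define a calibration, and they are not all affine.

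When $N=k$, every $K_j$ is zero, so every symmetric bilinear map lies in $\mathcal B(A)$.

(2) Adding photographs can only shrink $\mathcal B(A)$, so let $m=m^*(N,k)$. Lemma B settles the case $N\ge2k$. If $k<N<2k$, then $m-1=\lceil N/(N-k)\rceil$. Generically, the $K_j$ meet pairwise in $\{0\}$ and any $m-1$ of them span $\mathbb R^N$. For $B\in\mathcal B(A)$ and $i\ne j$, symmetry gives
$$B(K_i,K_j)\subset K_i\cap K_j=\{0\}.$$
Hence $B(K_i,\mathbb R^N)=\{0\}$ for each $i$, and $B=0$.

(3) Split the indices into sets $I,J$ with $|I|<N/k$ and $|J|<N/(N-k)$. There are a nonzero vector $v\in\bigcap_{i\in I}K_i$ and a nonzero linear form $\ell$ that vanishes on $\sum_{j\in J}K_j$. For a function $\theta$ with a small Lipschitz constant, put
$$\psi(s)=s+\theta(\ell(s))\,v .$$
For $j\in I$ we have $A_j\psi(s)=A_js$. For $j\in J$, the form $\ell$ factors through $A_j$. In both cases $A_j\psi(s)=\varphi_j(A_js)$ for a homeomorphism $\varphi_j$.

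The reflectances $\psi(s)$ and the pipelines $f_j\circ\varphi_j^{-1}$ thus produce the same photographs. We may choose $\theta$ to be nonaffine on $\ell(U)$ and to vanish at any finite set of prescribed points. ∎

### 2.2 Unknown shading

Mollification no longer applies, because the factors $t_j'$ vary from patch to patch. Instead we show that each $\varphi_j$ preserves rays, and that the induced map of chromaticities preserves enough lines. We write $[y]$ for the projective class of $y\ne0$.

**Theorem A (Shiffman [18]).** *Let $D\subset\mathbb{RP}^2$ be connected and open, and let $\mathcal L$ be an open set of lines that meet $D$ and cover it. Suppose that a continuous injection $D\to\mathbb{RP}^2$ sends $\ell\cap D$ into a line for each $\ell\in\mathcal L$. Then it is the restriction of a projective transformation.*

For a set $I$ of indices, let
$$L_I(s)=\{v\in\mathbb R^N:\ A_jv\in\mathbb R\,A_js\text{ for all }j\in I\}.$$

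**Lemma C.** *Let $N\ge5$. For generic $A$, the following hold for $s$ outside a proper algebraic set $Z$.*

- **(G1)** *Every $A_js$ is nonzero, and $\dim L_I(s)=\max(1,N-2|I|)$ for all $I$.*
- **(G2)** *If $N$ is even, $|I|=N/2-1$ and $j\notin I$, then $s\mapsto A_jL_I(s)$ is a submersion into the space of planes of $\mathbb R^3$.*

*Proof.* Each condition is Zariski open in $(A,s)$, so one example for each is enough. For fixed $s$, the spaces $L_{\{j\}}(s)/\mathbb Rs$ can be any subspaces of codimension two in $\mathbb R^N/\mathbb Rs$. This gives (G1).

For (G2), relabel so that $j=1$ and $I=\{2,3\}\cup J$. Choose the matrices indexed by $J$ so that $L_J(s)$ has dimension six. Identify this space with $\mathbb R^3\times\mathbb R^3$ in such a way that the two components of $s$ are independent. Let $A_1,A_2,A_3$ send $(u,v)$ to $u+v$, $u$ and $v$. On $L_J(s)$, the map in (G2) is then $(u,v)\mapsto\operatorname{span}(u,v)$, which is a submersion. ∎

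For Lemmas D, E and F, take $m=\lceil N/2\rceil$ and fix a shaded calibration. Let $Y$ be the manifold of pairs $([s],y)$ with $y_j=t_jA_js$, $s\in U$ and $t_j\in(1/2,2)$. It has dimension $N-1+m$. By (G1), $y$ determines $[s]$, so we denote a point of $Y$ simply by $y$. Define
$$L_I'(y)=\{v\in\mathbb R^N:\ A_j'v\in\mathbb R\,\varphi_j(y_j)\text{ for all }j\in I\}.$$
The matrices $A_j'$ are not assumed generic. The next lemma supplies what we need about them.

**Lemma D.** *On an open dense subset of $Y$, $\dim L_I'(y)=\dim L_I(s)$ for every $I$.*

*Proof.* Let $Y'$ be the manifold of pairs $([s'],y')$ in which each $y_j'$ is a nonzero multiple of $A_j's'\neq0$. It also has dimension $N-1+m$. Each fiber of $([s'],y')\mapsto y'$ is an open subset of a projective subspace. The points $y'$ whose fiber has positive dimension form a semialgebraic set of dimension at most $N-2+m$. Its closure $F$ obeys the same bound.

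The map $y\mapsto(\varphi_j(y_j))_j$ is continuous and injective on $Y$. By dimension, the preimage of $F$ has empty interior. On its complement, $L'_{\{1,\dots,m\}}(y)$ is a line that depends continuously on $y$. This gives a continuous injection into $Y'$, hence an open embedding.

The embedding matches the fibers obtained by fixing the coordinates indexed by $I$. These fibers are manifolds of dimensions $\dim L_I(s)-1+m-|I|$ and $\dim L_I'(y)-1+m-|I|$. The two numbers must be equal. ∎

We call the points of this open dense set *good*.

**Lemma E.** *Near each point of its domain, $\varphi_j$ satisfies $[\varphi_j(z)]=\bar\varphi_j([z])$ for a continuous injective map $\bar\varphi_j$. If $N$ is even, $\bar\varphi_j$ is locally projective.*

*Proof.* Take $j=1$ and $I=\{2,\dots,m\}$. By (G1), $A_1$ is injective on $L_I(s)$. The space $E(y)=A_1L_I(s)$ thus has dimension one if $N$ is odd, and two if $N$ is even.

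Each point of $E(y)$ near $y_1$ is the first coordinate of a point of $Y$ whose other coordinates are $y_2,\dots,y_m$. The size of this neighborhood is locally uniform in $y$. By (3), $\varphi_1$ sends the neighborhood into $A_1'L_I'(y)$. For good $y$, this is a linear subspace of dimension at most $\dim E(y)$. By continuity, the image lies in such a subspace for every $y\in Y$.

If $N$ is odd, this says that $\varphi_1$ locally sends rays into lines through the origin. If $N$ is even, (G2) shows that the statement applies to all planes near $E(y)$, within one fixed neighborhood of $y_1$. Take two such planes that contain $y_1$. Their images lie in different planes. Otherwise, invariance of domain would make the images overlap in a two-dimensional set, contrary to injectivity. So their common ray is again sent into a line through the origin.

In both cases $\bar\varphi_1$ is locally well defined and continuous. Suppose that it took the same value on two distinct rays very close to that of $y_1$. The images of two segments of these rays would be intervals of one line. Both would be close to the image of a fixed segment through $y_1$, so they would overlap. This is impossible, and so $\bar\varphi_1$ is locally injective.

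When $N$ is even, $\bar\varphi_1$ sends an open family of lines into lines on a small disk around $[y_1]$. Theorem A applies. ∎

When $N$ is odd, fixing some of the views does not isolate a line. We approximate lines by zigzags instead.

**Lemma F.** *If $N$ is odd, $\bar\varphi_j$ is locally projective.*

*Proof.* Take $j=1$ and $J=\{4,\dots,m\}$, which may be empty. Work in a small open set $V\subset\mathbb{RP}^{N-1}$ of patches on which all the maps $\bar\varphi_i([A_is])$ are defined. There $L_I'$ depends only on $[s]$, so we write $L_I'(s)$. The good points project to an open dense subset of $V$.

Let $[s]$ be good, and put $\Pi=L_{J\cup\{3\}}(s)$. By (G1), $L_J(s)$ has dimension five, $\Pi$ has dimension three, and $A_1$ and $A_2$ are injective on $\Pi$. Let $\sigma\subset V$ be a compact segment through $[s]$ that spans a two-dimensional subspace $S\subset\Pi$. We claim that $\bar\varphi_1([A_1\sigma])$ lies in a line.

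*Construction of the zigzag.* The space $K_2\cap L_J(s)$ has dimension two, and $A_1$ is injective on it by (G1). Its image therefore meets the plane $A_1S$ nontrivially. Choose a nonzero $o_2\in K_2\cap L_J(s)$ and $v\in S$ with $A_1o_2=A_1v$. Put $o_1=o_2-v\in K_1$. Since $A_2$ is injective on $S$, neither $o_2$ nor $o_1$ lies in $S$. Since $A_3S$ is a line, there is also a nonzero $o_3\in S\cap K_3$.

Consider the projective plane of $S\oplus\mathbb Ro_2$. Its points in $V$ share their chromaticities in the views of $J$. Those on a common line through $[o_i]$ also share their chromaticity in view $i$, for $i=1,2,3$.

In this plane, take a line $\tilde S\ne S$ through $[o_3]$ and close to $S$. Project $S$ onto $\tilde S$ from $[o_2]$, and then back onto $S$ from $[o_1]$. Call the composite $G$. As $\tilde S\to S$, the map $G$ tends to the identity uniformly on $\sigma$, and the intermediate points eventually lie in $V$.

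The map $G$ has no fixed point on $\sigma$. A fixed point and its intermediate point would agree in the $m-1$ views of $J\cup\{1,2\}$. They would coincide by (G1), whereas $S$ and $\tilde S$ meet only at $[o_3]\notin V$. Thus $G$ moves all points of $\sigma$ in one direction by small steps. The forward and backward orbit of $[s]$, stopped on leaving $\sigma$, becomes dense in $\sigma$ as $\tilde S\to S$.

*Image of the zigzag.* For $\tilde S$ close enough to $S$, we can choose a good point $[\tilde s]\in\tilde S$ near $[s]$. Put
$$\Pi'=L'_{J\cup\{3\}}(s),\qquad\tilde\Pi'=L'_{J\cup\{3\}}(\tilde s).$$
By Lemma D, these are three-dimensional subspaces of the five-dimensional space $L_J'(s)$. Both contain $\ker A_3'\cap L_J'(s)$, which has dimension at least two. Hence $\dim(\Pi'+\tilde\Pi')\le4$.

Lemma D also shows that $L'_{J\cup\{1,3\}}(s)$ and $L'_{J\cup\{2,3\}}(s)$ are lines. They are spanned by the vector $s'$ of (3), which no $A_i'$ annihilates. So $A_1'$ and $A_2'$ are injective on $\Pi'$. Their kernels $O_1,O_2$ in $\Pi'+\tilde\Pi'$ therefore have dimension at most one.

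Each point of the zigzag has a vector as in (3), and this vector lies in $\Pi'$ or $\tilde\Pi'$. Consecutive points agree in view 1 or view 2. Their vectors are thus proportional modulo $O_1$ or $O_2$. All these vectors consequently lie in $\mathbb Rs'+O_1+O_2$, whose image under $A_1'$ has dimension at most two. So the orbit has a collinear image in the first view. Letting $\tilde S\to S$ proves the claim.

*Conclusion.* The space $\Pi$ depends continuously on $[s]$, so the claim extends to points that are not good. Since $A_1:\Pi\to\mathbb R^3$ is an isomorphism, $\bar\varphi_1$ sends every segment of a small disk into a line. Theorem A applies. ∎

**Proof of Theorem 2.** Take $Z$ from Lemma C. If $m\ge\lceil N/2\rceil$, apply Lemmas E and F to any $\lceil N/2\rceil$ views that include view $j$. Locally $[\varphi_j(z)]=[T_jz]$ for an invertible matrix $T_j$. The domain of $\varphi_j$ is connected, and projective maps that agree on an open set are equal. So one matrix $T_j$ serves everywhere.

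If $m<\lceil N/2\rceil$, then $2m\le N-1$. The differential of $s\mapsto([A_js])_j$ has kernel $L_{\{1,\dots,m\}}(s)$, so this map is a submersion by (G1). The tuples $(t_jA_js)_j$ with $s\notin Z$ and $t_j>0$ therefore form an open subset of $\mathbb R^{3m}$. It contains the compact closure of the observed linear responses. Any homeomorphisms $\varphi_j$ close enough to the identity then define a shaded calibration with $A_j'=A_j$. They can be chosen not to act projectively on chromaticities. ∎

### 2.3 Learning rate of Algorithm 1

Constants in this section depend only on $A,U,U_0,\beta,\Lambda$. For a tuple $u=(u_j)$ of functions on $\mathbb R^k$, put
$$Su(s)=\sum_ju_j(A_js).$$
Let $\mathcal R$ be the space of tuples of affine functions with $Su=0$. We write $\|\cdot\|_n$ for the empirical $L^2$ norm at $s_1,\dots,s_n$. In Lemmas G and H we change coordinates in each view so that $A_j$ has orthonormal rows.

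The density of $A_js$ may vanish near the edge of the gamut. We first construct regions on which this does not happen.

**Lemma G.** *Every $s_0\in U$ has an open neighborhood $W\subset U$ with the following properties. Each $D_j=A_jW$ is the interior of a finite union of grid cubes. For some $\kappa>0$, every $u\in\bigoplus_jL^2(D_j)$ satisfies*
$$\int_W(Su)^2\ge\kappa\,\operatorname{dist}(u,\mathcal R)^2 .$$

*Proof.* Translate $s_0$ to the origin. Two row spaces cannot share a nonzero linear form, since its square would violate (R2). Hence
$$\theta=\max_{i\ne j}\|A_iA_j^T\|<1 .$$
Fix $\theta'\in(\theta,1)$ and a small $\rho>0$. Let $D_j$ be the interior of the union of the cubes of a fine grid that meet the open ball of radius $\theta'\rho$. It is connected, and we may assume that it lies in the ball of radius $\rho$. Define
$$W=\bigcup_j\big\{A_j^Tz+v:\ z\in D_j,\ v\in K_j,\ \|v\|<(\theta'-\theta)\rho\big\}.$$
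For $i\ne j$, the map $A_i$ sends the $j$-th cylinder into the ball of radius $\theta'\rho$. So $A_jW=D_j$. Let $\mu_j$ be the image under $A_j$ of Lebesgue measure on $W$. Its density is bounded above, and the $j$-th cylinder bounds it below on $D_j$.

For $i\neq j$, the map $(A_i,A_j)$ is onto $\mathbb R^{2k}$, so the joint densities are bounded too. On $\bigoplus_jL^2(\mu_j)$, the form $\int_W(Su)^2$ is therefore represented by the identity plus a Hilbert–Schmidt operator. Being nonnegative, it is coercive on the orthogonal complement of its kernel.

It remains to identify this kernel. Suppose that $Su=0$ on $W$. Mollify on a small ball in $W$, which replaces each $u_j$ by a mollification of itself. Taking the Hessian at any point gives a quadratic relation. By (R2), all the individual Hessians vanish. So $u_j$ is locally affine on $D_j$, hence affine, and $u\in\mathcal R$. ∎

**Theorem B (matrix Bernstein inequality [20]).** *Let $X_1,\dots,X_n$ be i.i.d. positive semidefinite $d\times d$ matrices with $\|X_i\|\le R$ and $\|\mathbb EX_i\|\le M$. For $t>0$,*
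$$\Pr\Big[\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|\ge t\Big]\le2d\exp\Big(-\frac{nt^2}{2R(M+t)}\Big).$$

**Lemma H.** *For large $n$, the following holds with probability at least $1-1/(2n)$. For every tuple $u$ of functions in $H^\beta(\mathbb R^k)$, there is $r\in\mathcal R$ with*
$$\sum_j\|u_j-r_j\|_{L^2(A_jU_0)}\le C\Big(\|Su\|_n+\Big(\frac{\log n}n\Big)^{\beta/k}\|u\|_\beta\Big). \tag{6}$$

*Proof.* Take $W$ from Lemma G, and let $\|\cdot\|$ be the norm of $\bigoplus_jL^2(D_j)$. Subdivide each $D_j$ into cubes of side $a\asymp(C_0\log n/n)^{1/k}$. Let $\mathcal P\supset\mathcal R$ be the space of tuples that are polynomials of degree less than $\beta$ on each cube. For $p\in\mathcal P$,
$$\dim\mathcal P\le Ca^{-k},\qquad \sup_W(Sp)^2\le Ca^{-k}\|p\|^2,\qquad\mathbb E\,[1_W(Sp)^2]\le C\|p\|^2 .$$
Apply Theorem B to the forms $p\mapsto1_W(s_i)Sp(s_i)^2$, with $t=\kappa/(2\Lambda)$ and $C_0$ large. Together with Lemma G, this shows that with probability at least $1-n^{-2}$,
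$$c\,\operatorname{dist}(p,\mathcal R)\le\|1_WSp\|_n\le C\|p\|\qquad\text{for all }p\in\mathcal P . \tag{7}$$

Now fix $u$. The Bramble–Hilbert lemma and the Sobolev embedding give $p\in\mathcal P$ such that, on each cube $Q$,
$$\sup_Q|u_j-p_j|\le Ca^{\beta-k/2}\|u_j\|_{H^\beta(Q)} .$$
Let $e_j$ be equal to this supremum on $Q$. Then $e\in\mathcal P$ and $\|u-p\|\le\|e\|\le Ca^\beta\|u\|_\beta$. Using both sides of (7),
$$\operatorname{dist}(u,\mathcal R)\le\|e\|+C\|1_WSp\|_n\le\|e\|+C\|Su\|_n+C\|1_WSe\|_n\le C\big(\|Su\|_n+a^\beta\|u\|_\beta\big).$$

Finally, cover $\overline{U_0}$ by a finite connected family of balls, each contained in such a set $W$, and take a union bound. Each ball has its own approximating element of $\mathcal R$. For two overlapping balls, these elements differ by at most a constant times the right side of (6), because all norms on the finite-dimensional space $\mathcal R$ are equivalent. Any one of them therefore satisfies (6). ∎

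**Proof of Theorem 3, upper bound.** With probability at least $1-1/(2n)$, the empirical covariance $\hat\Sigma$ of the $s_i$ lies between $cI$ and $CI$. We work on this event and on that of Lemma H.

*The eigenvectors are close to affine relations.* Let
$$\mathcal N=\Big\{b=(b_j):\sum_jb_j^TA_j=0\Big\},$$
a space of dimension $mk-N$. For $b\in\mathcal N$, let $h_j$ be $b_j^Tf_j^{-1}$ minus its empirical mean, multiplied by a smooth cutoff equal to one on a ball that contains the data. For small $\varepsilon$,
$$Q_n(h)\le C\varepsilon^2\|b\|^2,\qquad\|h\|_\beta\le C\|b\|,\qquad D_n(h)\ge c\|b\|^2 .$$
By the min–max principle, each normalized eigenvector $h^l$ of Step 1 satisfies
$$Q_n(h^l)+\delta^2\|h^l\|_\beta^2\le C\delta^2 .$$
The functions $u_j^l=h_j^l\circ f_j$ are thus bounded in $H^\beta$. They are uniformly Lipschitz because $\beta>k/2+1$. Removing the errors $\xi_{ij}$ changes their values by at most $C\varepsilon$, so $\|Su^l\|_n\le C\delta$. Lemma H gives $r^l\in\mathcal R$ with
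$$\|u_j^l-r_j^l\|_{L^2(A_jU_0)}\le C\delta . \tag{8}$$

*These relations are nondegenerate.* Fix a small constant $\eta>0$. We may enlarge $U_0$ beforehand so that every point of $U$ is within distance $\eta$ of it. For small $\delta$, (8) bounds the coefficients of $r^l$ independently of $\eta$. The Lipschitz bounds and (8) then give $|u_j^l-r_j^l|\le C_1\eta$ on all of $A_jU$, once $\delta$ is small enough. The constant $C_1$ does not depend on $\eta$.

Let $M_j$ be the $(mk-N)\times k$ matrix whose rows are the slopes of the $r_j^l$. Centering and orthonormality give
$$\sum_jM_jA_j\hat\Sigma A_j^TM_j^T=I+O(\eta).$$
So the rows of $[M_1,\dots,M_m]$ form a well-conditioned basis of $\mathcal N$. By (R1), the map $b\mapsto b_j$ sends $\mathcal N$ onto $\mathbb R^k$. Hence the $k$ singular values of $M_j$ are bounded below, independently of $\eta$.

*The principal components preserve the bound.* The empirical covariance in Step 2 is within $O(\eta)$ of $M_jA_j\hat\Sigma A_j^TM_j^T$. This matrix has rank $k$, and its nonzero eigenvalues are bounded below. Let $P_j$ be the matrix whose rows are the first $k$ principal directions. For small $\eta$, the matrix $P_jM_j$ has a bounded inverse. By (8), $\hat g_j\circ f_j$ is within $C\delta$ in $L^2(A_jU_0)$ of an affine map with linear part $P_jM_j$. Thus $\mathrm{err}(\hat g_j)\le C\delta$.

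The matrix that stacks the $P_jM_jA_j$ has $N$ singular values bounded below. The same argument applies to Step 3 and gives $\mathrm{err}(\hat s)\le C\delta$. ∎

**Proof of Theorem 3, lower bound.** Let every pipeline except the first be the identity. Choose $2n$ disjoint cubes of side $a\asymp n^{-1/k}$ in $A_1U_0$. Inside them, place translates $\chi_\nu$ of one smooth bump, scaled to width $a$ and height $c_0a^\beta$. Fix a unit vector $w$. For independent uniform signs $\omega_\nu$, put
$$f_1^{-1}(x)=x+\sum_\nu\omega_\nu\chi_\nu(x)\,w .$$
For small $c_0$, this pipeline is admissible and maps each cube onto itself. Take all the errors $\xi_{ij}$ to be zero.

At least $n$ cubes contain no sample. Given the data and the $s_i$, their signs remain independent and uniform. Work in $L^2(A_1U_0)$, and let $P$ be the orthogonal projection onto the square-integrable functions in the span of $1$ and the coordinates of $\hat g_1$. Its rank is at most $k+1$. A change of variables gives
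$$\mathrm{err}(\hat g_1)\ge c\,\|(I-P)\,w^Tf_1^{-1}\| .$$
The bumps are orthogonal and have equal norms. Averaging over the unobserved signs therefore yields
$$\mathbb E\,\mathrm{err}(\hat g_1)^2\ge c\,\mathbb E\sum_{\nu\text{ unobserved}}\|(I-P)\chi_\nu\|^2\ge c\,(n-k-1)\,a^{2\beta+k}\ge c\,n^{-2\beta/k}.$$

For the term in $\varepsilon$, use $k+2$ fixed cubes and bumps of height $\varepsilon$. Choose $\xi_{i1}=f_1^{-1}(A_1s_i)-A_1s_i$. Then $x_{i1}=A_1s_i$ for every choice of signs, so no sign is observed. The same computation gives $\mathbb E\,\mathrm{err}(\hat g_1)^2\ge c\,\varepsilon^2$.

In each construction, some choice of signs attains at least the average. The larger of the two bounds proves the claim. ∎
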